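# KERNEL ESTIMATES OF A MULTIVARIATE DENSITY BY UNIFORM INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

**0. Summary and introduction.** Kernel estimates of a density were studied by Rosenblatt [7] and Parzen [6] on the line, and by Cacoullos [2] in $p$-dimensional space $E_p$. The principal theorem of [2] is its Theorem 1.1, often called Bochner's lemma after [1]. It assumes that

$$\sup|K(y)|<\infty,\qquad \int|K(y)|\,dy<\infty,\qquad \lim_{|y|\to\infty}|y|^p|K(y)|=0, \tag{0.1}$$

and concludes that, as $h\downarrow0$, the integral $h^{-p}\int K(y/h)g(x-y)\,dy$ tends to $g(x)\int K$ at each continuity point $x$ of an integrable function $g$.

The customary proof, which is that of [2] and [6], cuts the integral at $|y|=\delta$, estimates three terms by three different arguments, and lets first $h$ and then $\delta$ tend to zero. The shortest variant known to me treats the part of $g$ near $x$ by dominated convergence and the remaining part by the last condition in (0.1). (For a version of the lemma that uses dominated convergence, see [4], Lemma 1.)

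The proof in section 1 consists of one inequality, whose right side does not involve $h$. It shows that the functions $g(x-hz)$ are uniformly integrable for the measure $|K(z)|\,dz$. Only the integrability of $K$ and the boundedness of $|y|^pK(y)$ are used.

The older proofs are already short, and the larger saving comes in the application. Because we obtain convergence in mean, a single computation gives the variances and covariances of the estimates together (section 2). For bounded $K$ and $nh^p\to\infty$, joint asymptotic normality at distinct continuity points, Theorem 5.1 of [2], then follows without a separate covariance lemma, asymptotics of third moments, or Bernstein's central limit theorem (section 3). Section 4 shows that Theorem 6.1 of [2], on product kernels, needs an additional hypothesis, and supplies one.

The tools are classical: Vitali's convergence criterion and the method of characteristic functions. The weakened condition on $K$ is not a new idea either. It is the case of dilations of a standard condition in the theory of singular integrals begun by Lebesgue [5], namely that the kernels be uniformly bounded away from the singular point (see [3]). What is offered here is the proof. Theorem numbers attributed to [2] are those of the Minnesota report.

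**1. The approximation theorem.** Throughout, $h=h(n)$ is a sequence of positive numbers tending to zero. We use Vitali's criterion in the following form.

*Let $\nu$ be a finite measure, and let the measurable functions $u_n$ tend pointwise to a constant $c$. If they are uniformly integrable, that is, if $\sup_n\int_{|u_n|>M}|u_n|\,d\nu\to0$ as $M\to\infty$, then $\int|u_n-c|\,d\nu\to0$.*

(Indeed, for $M>|c|$, bounded convergence gives $u_n1_{\{|u_n|\le M\}}\to c$ in $L^1(\nu)$, so that $\limsup\int|u_n-c|\,d\nu$ is at most the supremum above.)

**Theorem 1.1.** *Let $K$ be a Borel function on $E_p$ with*

$$\int|K(z)|\,dz<\infty,\qquad C=\sup_z|z|^p|K(z)|<\infty; \tag{1.1}$$

*this holds in particular under (0.1). Let $g$ be integrable on $E_p$ and continuous at $x$. Then*

$$\int|g(x-hz)-g(x)|\,|K(z)|\,dz\to0, \tag{1.2}$$

*and therefore, on putting $y=hz$,*

$$g_n(x)=\frac1{h^p}\int K\Big(\frac yh\Big)g(x-y)\,dy\to g(x)\int K(z)\,dz. \tag{1.3}$$

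**Proof.** The functions $u_n(z)=g(x-hz)$ tend to $g(x)$ at every $z$. Fix $\delta>0$ and $M_0$ such that $|g(x-y)|\le M_0$ for $|y|<\delta$. If $|u_n(z)|>M\ge M_0$, then $|hz|\ge\delta$, and so $|K(z)|\le C\delta^{-p}h^p$. Since $h^p$ is the Jacobian of $z\mapsto x-hz$ in absolute value,

$$\int_{|u_n|>M}|u_n(z)|\,|K(z)|\,dz\le C\delta^{-p}\int_{|g|>M}|g(y)|\,dy. \tag{1.4}$$

The right side is independent of $n$ and tends to zero as $M\to\infty$. Vitali's criterion, with $d\nu=|K(z)|\,dz$, gives (1.2). ∎

**Corollary 1.1.** *Under the same hypotheses, let $b_n$ be uniformly bounded Borel functions tending pointwise to $b$. Then*

$$\int b_n(z)K(z)g(x-hz)\,dz\to g(x)\int b(z)K(z)\,dz. \tag{1.5}$$

**Proof.** By (1.2), replacing $g(x-hz)$ by $g(x)$ changes the left side by $o(1)$. Dominated convergence then applies. ∎

**Remarks.** Inequality (1.4) also shows that the integral in (1.3) converges absolutely for every $n$.

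Condition (1.1) admits the bivariate Cauchy product kernel $\pi^{-2}(1+y_1^2)^{-1}(1+y_2^2)^{-1}$. This kernel is listed in Table A of [2], but violates (0.1) along the coordinate axes.

For bounded integrable $K$, the second condition in (1.1) is necessary, up to a null set, if (1.3) is to hold for all $g$ and all sequences $h$. To see this, suppose that $|z|^p|K(z)|$ is not essentially bounded, and take $h=2^{-n}$. On the integrable functions supported in $1\le|y|\le2$, the linear functional $g\mapsto g_n(0)$ has norm

$$\operatorname*{ess\,sup}_{2^n\le|z|\le2^{n+1}}2^{np}|K(z)|,$$

which is unbounded in $n$. By the uniform boundedness principle, $g_n(0)$ is unbounded for some such $g$, although $g$ vanishes near $0$.

**2. Asymptotic moments and consistency.** In this section and the next, $K$ is real and bounded, satisfies (1.1), and has integral one. Let $X,X_1,X_2,\dots$ be independent with density $f$ on $E_p$, and put

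$$f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big). \tag{2.1}$$

Fix distinct continuity points $x^{(1)},\dots,x^{(k)}$ of $f$ and real numbers $t_1,\dots,t_k$. Write

$$Y_n(y)=\sum_{r=1}^kt_rK\Big(\frac{x^{(r)}-y}h\Big),\qquad \sigma_r^2=f(x^{(r)})\int K^2(z)\,dz,\qquad v=\sum_{r=1}^kt_r^2\sigma_r^2. \tag{2.2}$$

The functions $Y_n$ have the common bound $B=\sup|K|\cdot\sum|t_r|$.

**Lemma 2.1.** *With these assumptions, $h^{-p}\operatorname{Var}Y_n(X)\to v$.*

**Proof.** By (1.1), $K$ vanishes at infinity. Hence, for each $r$ and $z$,

$$Y_n(x^{(r)}-hz)=\sum_st_sK\Big(z+\frac{x^{(s)}-x^{(r)}}h\Big)\to t_rK(z).$$

Expand just one of the two factors of $Y_n^2$ and apply (1.5):

$$h^{-p}E[Y_n(X)^2]=\sum_rt_r\int Y_n(x^{(r)}-hz)\,K(z)\,f(x^{(r)}-hz)\,dz\to v.$$

Finally, $E[Y_n(X)]=O(h^p)$ by (1.3), so that $h^{-p}(E[Y_n(X)])^2\to0$. ∎

**Corollary 2.1.** *At each continuity point $x$ of $f$, we have $Ef_n(x)\to f(x)$. If also*

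$$nh^p\to\infty, \tag{2.3}$$

*then $E[(f_n(x)-f(x))^2]\to0$.*

**Proof.** The first assertion is (1.3) with $g=f$. For the second, Lemma 2.1 with $k=1$ gives $\operatorname{Var}f_n(x)=O(1/(nh^p))$. ∎

**3. Asymptotic normality.** Since the $Y_n$ are uniformly bounded, no further moments need be evaluated.

**Theorem 3.1.** *Let $K$ be as in section 2, let $h\to0$ and $nh^p\to\infty$, and let $x^{(1)},\dots,x^{(k)}$ be distinct continuity points of $f$. Then the variables*

$$Z_{nr}=(nh^p)^{1/2}\big(f_n(x^{(r)})-Ef_n(x^{(r)})\big),\qquad r=1,\dots,k,$$

*converge jointly in law to independent normal variables with means zero and variances $\sigma_r^2$. (Variance zero means the constant $0$.)*

**Proof.** The variable $\sum t_rZ_{nr}$ is a sum of $n$ independent copies of

$$W_n=(nh^p)^{-1/2}\big(Y_n(X)-EY_n(X)\big).$$

Here $EW_n=0$, $|W_n|\le2B(nh^p)^{-1/2}\to0$, and $nE[W_n^2]\to v$ by Lemma 2.1. The inequality $|e^{iw}-1-iw+w^2/2|\le|w|^3/6$ therefore gives

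$$E\exp\Big(i\sum_rt_rZ_{nr}\Big)=\big(Ee^{iW_n}\big)^n=\Big(1-\frac v{2n}+o\Big(\frac1n\Big)\Big)^n\to\prod_re^{-t_r^2\sigma_r^2/2}.$$

As the $t_r$ are arbitrary, Lévy's continuity theorem completes the proof. ∎

**4. Product kernels.** Now let $K(z)=\prod_iK_0(z_i)$, let the positive sequences $h_1,\dots,h_p$ each tend to zero, and put

$$g_n^*(x)=\int K(z)\,g(x-Hz)\,dz,\qquad Hz=(h_1z_1,\dots,h_pz_p). \tag{4.1}$$

Theorem 6.1 of [2] asserts that $g_n^*(x)\to g(x)\int K$ at the continuity points of an integrable $g$, provided that $K_0$ is bounded and integrable and $tK_0(t)\to0$ as $|t|\to\infty$.

These assumptions do not suffice. Take $p=2$, $K_0(t)=1/(\pi(1+t^2))$, and $h_2=h_1^4\le1$. Let $g(s,t)=1/(2\sqrt t)$ on $[1,2]\times(0,1]$, and $g=0$ elsewhere. This probability density vanishes near the origin, yet

$$g_n^*(0)\ge\int_1^2\frac{h_1\,ds}{\pi(h_1^2+s^2)}\int_0^{h_2}\frac{h_2}{\pi(h_2^2+t^2)}\,\frac{dt}{2\sqrt t}\ge\frac{h_1}{5\pi}\cdot\frac1{2\pi\sqrt{h_2}}=\frac1{10\pi^2h_1}\to\infty.$$

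A remedy is to relate the decay of the kernel to the disparity of the $h_i$, as Skorski [8] does in his study of the bias.

**Theorem 4.1.** *Let $K_0$ be a bounded integrable Borel function. Suppose that, for some $a>0$,*

$$\sup_t|t|^a|K_0(t)|<\infty,\qquad \big(\max_ih_i\big)^a=O(h_1\cdots h_p). \tag{4.2}$$

*Then $g_n^*(x)\to g(x)\int K$ at each continuity point $x$ of an integrable function $g$.*

**Proof.** Put $u_n(z)=g(x-Hz)$, and choose $\delta$ and $M_0$ as for Theorem 1.1. If $|u_n(z)|>M\ge M_0$, then $|h_iz_i|\ge\delta/\sqrt p$ for some $i$. By (4.2) and the boundedness of $K_0$, we then have $|K(z)|\le Dh_1\cdots h_p$, with $D$ independent of $n$, $z$ and $M$. Thus (1.4) holds with $D$ in place of $C\delta^{-p}$. Since $u_n\to g(x)$ pointwise, Vitali's criterion applies as before. ∎

## REFERENCES

[1] Bochner, S. (1955). *Harmonic Analysis and the Theory of Probability.* University of California Press.

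[2] Cacoullos, T. Estimation of a multivariate density. Report, University of Minnesota. Journal version: *Ann. Inst. Statist. Math.* **18** (1966), 179–189.

[3] *Encyclopedia of Mathematics*, article "Singular integral."

[4] Gugushvili, S. and van Es, B. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.

[5] Lebesgue, H. (1909). Sur les intégrales singulières. *Ann. Fac. Sci. Toulouse* (3) **1**, 25–117.

[6] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–1076.

[7] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27**, 832–837.

[8] Skorski, M. (2019). Kernel density estimation bias under minimal assumptions. arXiv:1901.00331.
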